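# Sparse Tree Tensor Networks Double the Best n-Term Rate for Parametric Diffusion with Cosine Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate a linear quantity of interest of the uniformly elliptic diffusion equation on the unit cube, in any dimension $d$. The coefficient is an affine cosine series in infinitely many parameters. Suppose that it has Sobolev regularity $t>d/2$, and that the load and the functional have regularity $t-1$ in the sine scale. For every $\sigma<2t/d$ we construct tree tensor networks with at most $n$ nonzero entries and uniform error $O(n^{-\sigma})$. They are computed in $O(n)$ arithmetic operations, spatial discretisation included. If the $j$-th mode has amplitude of order $j^{-\eta}$ with $\eta>1$, and the data have matching regularity, every rate below $2\eta-1$ is attained. For the compliance in this setting, we prove that no function of $n$ parameters has a better uniform rate. Sparse Legendre expansions cannot exceed the rate $\eta-\frac12$. Sparse tensor trains in any order, and dense networks on any tree, cannot exceed $(3\eta-1)/2$.

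## 1. Introduction

Tensor networks are popular surrogates for PDEs with many parameters, but their error bounds are mostly inherited from sparse polynomial approximation. This paper treats diffusion on a cube with a cosine expansion of the coefficient and sufficiently regular data. We show that sparse networks on a suitable tree reach a rate that sparse polynomials, tensor trains and dense networks in general cannot reach.

### 1.1. Motivation

Eigel, Trunschke and Wrischnig [1] combine the sparse tensor trains of [2] with a multilevel discretisation to approximate a quantity of interest (QoI). They measure efficiency by the *overhead*, the work to build the surrogate divided by the work of one solve at the target accuracy. They bound it independently of the level, provided that the cost of a solve grows faster than the required sample size.

Their approximation estimate is that of the weighted sparse Legendre expansions contained in their model classes, and their work count covers only the PDE solves. For cosine modes decaying like $m^{-\eta}$, their dimension-independent verification uses $\eta>3$.

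Two questions remain. Can sparse tensor networks converge faster than sparse polynomials? Can the overhead stay small if all arithmetic is counted and the comparison is with the best possible solver? The questions are linked. By Aubin–Nitsche duality, a QoI converges twice as fast as the solution under spatial refinement, and a surrogate must share this doubling to compete with a single solve.

### 1.2. Related work and contributions

For modes of amplitude $j^{-\eta}$, Cohen, DeVore and Schwab [3] prove all best $n$-term rates below $\eta-\frac12$ in $L^2$ and below $\eta-1$ in $L^\infty$. Such estimates underlie compressed sensing and least squares methods and their multilevel versions [4, 5, 6]. Localised modes give better rates [7], but cosines are not localised.

Tensor rank bounds have been derived from polynomial sparsity in [8], and a multilevel tensor method is studied in [9]. Bachmayr, Cohen and Dahmen [10] show that low-rank formats can be much better or worse than sparse expansions, and worse for representative problems with infinitely many anisotropic parameters. Bachmayr and Yang [11] therefore use tensors for the leading parameters and sparse polynomials for the tail. Ali and Nouy [12] establish benefits of sparse components for classical smoothness classes. We know of no published bound by which a tensor format beats the best $n$-term rate for algebraically decaying trigonometric expansions.

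We prove three things.

1. **Approximation at the Aubin–Nitsche rate.** Under the assumptions (UEA) and (R$_t$) of Section 2, sparse networks on a frequency bisection tree attain every uniform rate below $2t/d$. The same rate holds with respect to total work (Theorem 1).

2. **Optimality and separation.** For the compliance under the decay assumption (D$_\eta$), this limiting rate is $2\eta-1$ and is optimal in the uniform norm. It is twice the best $n$-term rate. Both the tree and the sparsity are needed (Theorem 2).

3. **Overhead.** In the same setting, and for every $\eta>1$, the overhead relative to the best deterministic solver grows more slowly than any power of the inverse accuracy. For Legendre surrogates it grows algebraically (Corollary 3).

The proof uses several classical devices: Littlewood–Paley analysis of products [13], the commutator argument of Kato and Ponce [14], Pauli–Villars combinations of resolvents [15], Combes–Thomas estimates [16], and the nested interpolation of butterfly algorithms [17]. The new step is an expansion over paths in scale space, in which a term of size $2^{-2tV}$ is essentially a network with $2^{dV}$ entries.

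## 2. Setting

Let $D=(0,1)^d$, and let $\mu$ be the uniform probability measure on $U=[-1,1]^{\mathbb N_0^d}$. For frequencies and points, $|\cdot|$ is the maximum norm, and $\langle m\rangle=1+|m|$. We consider
$$-\nabla\cdot(a(y)\nabla u(y))=f\ \text{ in }D,\qquad u(y)=0\ \text{ on }\partial D,$$
with
$$a(x,y)=\sum_{m\in\mathbb N_0^d}(\alpha_m+\beta_my_m)\psi_m(x),\qquad \psi_m(x)=\prod_{i=1}^d\cos(\pi m_ix_i),\qquad\beta_m\ge0 .$$
The QoI is $g(y)=G(u(y))$, where $f,G\in H^{-1}(D)$. The case $G=f$ is the *compliance*. Let $f_m$ and $G_m$ be the values of $f$ and $G$ on $\prod_i\sin(\pi m_ix_i)$. We use the following assumptions.

- **(UEA)** $a\ge a_{\min}>0$ on $D\times U$.
- **(R$_t$)** $t>d/2$ and $\displaystyle\sum_m\langle m\rangle^{2t}(\alpha_m^2+\beta_m^2)+\sum_m\langle m\rangle^{2t-2}(f_m^2+G_m^2)<\infty$.
- **(D$_\eta$)** $\eta>1$, $\beta_m\asymp|m|^{-d\eta}$ for $m\neq0$, and (R$_t$) holds for all $t\in(d/2,\,d(\eta-\frac12))$.

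The condition on $f$ and $G$ includes compatibility at the boundary. It holds for every $t$ if $f,G\in C_c^\infty(D)$. Under (D$_\eta$), the $j$-th largest mode has amplitude of order $j^{-\eta}$.

A *dimension tree* on a finite set of variables is a binary tree whose leaves are the single variables and whose interior nodes are the disjoint unions of their two children. A *network* [18] assigns to each node $B$ functions $\varphi^B_1,\dots,\varphi^B_{r_B}$ of the variables in $B$. At a leaf these are polynomials, stored by their Legendre coefficients. At a node with children $B'$ and $B''$,
$$\varphi^B_i=\sum_{j,l}C^B_{ijl}\,\varphi^{B'}_j\varphi^{B''}_l .$$
The root carries one function, the value of the network.

The *size* of a network is the number of nonzero entries of all its components. The *dense size* is the number of all entries. A *train* is a network in which every interior node has a leaf as a child. Networks on the same tree are added by block-diagonal concatenation, which is subadditive in size.

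Let $Q_L=\{0,\dots,2^L-1\}^d$. The *bisection tree* on $Q_L$ halves boxes cyclically in the $d$ coordinates. Each $Q_l$ with $l\le L$ is one of its nodes.

Work means operations in exact real arithmetic. Evaluating an elementary function, or reading one of $\alpha_m,\beta_m,f_m,G_m,y_m$, has unit cost. Algorithms may use finitely many constants that depend on the problem but not on the accuracy.

## 3. Work estimates

**Theorem 1.** *Assume (UEA) and (R$_t$), and let $0<\sigma<2t/d$. There is a constant $C$ such that, for every $\varepsilon\in(0,1)$, a deterministic algorithm computes a network $\tilde g$ on a bisection tree with*
$$\sup_U|g-\tilde g|\le\varepsilon,\qquad \operatorname{size}(\tilde g)+\operatorname{work}\le C\varepsilon^{-1/\sigma}.$$
*Moreover, $\tilde g$ lies in a linear space $\mathcal M_\varepsilon$ of networks of size at most $C\varepsilon^{-1/\sigma}$. This space has dimension at most $C\varepsilon^{-1/\sigma}$, contains the constants, and depends on $f$ and $G$ only through a bound for the sum in (R$_t$).*

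Under (D$_\eta$), this gives every rate below $2\eta-1$.

**Theorem 2.** *Assume (UEA), (D$_\eta$) and $G=f\ne0$. The following bounds hold for all $n\ge1$, with constants $c>0$ independent of $n$.*

1. *Every function $v$ of at most $n$ of the variables satisfies $\sup_U|g-v|\ge cn^{-(2\eta-1)}$. The same bound holds for every deterministic algorithm that adaptively reads at most $n$ coordinates of $y$.*
2. *Let $\sigma>\eta-\frac12$. Every linear combination $v$ of $n$ product Legendre polynomials satisfies $\|g-v\|_{L^2(\mu)}\ge c_\sigma n^{-\sigma}$.*
3. *Every train $v$ of size at most $n$, in any order of the variables, satisfies $\|g-v\|_{L^2(\mu)}\ge cn^{-(3\eta-1)/2}$. The same holds for every network of dense size at most $n$ on any tree.*

A nonzero network of size $n$ involves at most $n$ variables, so part 1 shows that the limiting rate of Theorem 1 is optimal. Part 2 matches the upper bound of [3]. Since $(3\eta-1)/2<2\eta-1$ for $\eta>1$, part 3 is a strict separation.

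For example, take the problem in the experiments of [1] without truncating the expansion: $d=1$, $\eta=2$, a constant mean $\alpha_0>\pi^2/6$, a constant load, and $G(u)=\int_Du$. Here $f_m=O(1/m)$, so (D$_2$) holds, and $G$ is a multiple of $f$. The limiting rates are:

| Format | Norm | Rate |
|---|---|---|
| Sparse Legendre expansions | $L^2$ | $3/2$ |
| Sparse trains, dense networks | $L^2$ | at most $5/2$ |
| Sparse networks on the bisection tree | $L^\infty$ | $3$ |

**Corollary 3.**

(a) *Under the assumptions of Theorem 2, let $\tau(\varepsilon)$ be the least worst-case work with which a deterministic algorithm evaluates $g$ at one point to accuracy $\varepsilon$. Let $\delta>0$ and let $\varepsilon$ be small. A network with uniform error $\varepsilon$ can be built with work $C_\delta\varepsilon^{-\delta}\tau(\varepsilon)$. Every Legendre surrogate with $L^2$ error $\varepsilon$ has at least $c_\delta\varepsilon^{-1/(2\eta-1)+\delta}\tau(\varepsilon)$ terms.*

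(b) *Under the assumptions of Theorem 1, let $p\in(0,1)$. Weighted least squares in $\mathcal M_\varepsilon$, using $C\varepsilon^{-1/\sigma}\log(2/(\varepsilon p))$ exact values of $g$ at independent random points, has $L^2(\mu)$ error at most $3\varepsilon$ with probability at least $1-p$.*

*Proof.* (a) Theorems 1 and 2(1) give $\varepsilon^{-1/(2\eta-1)}\lesssim\tau(\varepsilon)\lesssim\varepsilon^{-1/(2\eta-1)-\delta}$. Combine this with Theorems 1 and 2(2), and rename $\delta$.

(b) Let $M=\dim\mathcal M_\varepsilon$. Draw $n$ points from the normalised inverse Christoffel density and weight them by its reciprocal. By [19], with probability at least $1-2Me^{-n/(10M)}$ the weighted empirical norm satisfies $\frac12\|v\|^2\le\|v\|_n^2\le\frac32\|v\|^2$ on $\mathcal M_\varepsilon$. Since $1\in\mathcal M_\varepsilon$, the estimator $\hat g$ then obeys
$$\|\hat g-\tilde g\|\le\sqrt2\,\|g-\tilde g\|_n\le\sqrt2\,\varepsilon\|1\|_n\le\sqrt3\,\varepsilon .\qquad\square$$

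**Remark.** By Theorem 2(1), no uniformly accurate surrogate can be evaluated at a better algebraic rate than an optimal solve. What the network adds is its separated form: the mean, a conditional mean or a Legendre coefficient costs one contraction.

The results are asymptotic, and the constants grow quickly as $\sigma\to2t/d$. We do not determine the optimal $L^2$ rate of sparse trees or the exact rate of trains. We make no claim about other domains or about the alternating algorithms of [2].

## 4. A multilevel method using sparse tree tensor networks

### 4.1. General definitions

**Periodic form.** Let $\mathbb T=(\mathbb R/2\mathbb Z)^d$ with normalised measure. Write $e_\xi(x)=e^{i\pi\xi\cdot x}$, $\langle v,w\rangle=\int_{\mathbb T}v\cdot w$ and $\|v\|_{H^\theta}^2=\sum_\xi\langle\xi\rangle^{2\theta}|\hat v(\xi)|^2$. Extend $a$ evenly, and $u,f,G$ oddly, in each coordinate. Then $u$ is the periodic solution with mean zero.

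For a positive coefficient $a$ and $\lambda\ge0$, let
$$T^\lambda(a)=\nabla(\nabla^*a\nabla+\lambda)^{-1}\nabla^*,\qquad T(a)=T^0(a),$$
where $\nabla^*=-\operatorname{div}$ and inverses act on functions with mean zero. These operators are real and self-adjoint on $L^2$, with norm at most $1/\min a$.

The fields $F=\nabla(\nabla^*\nabla)^{-1}f$ and $H=\nabla(\nabla^*\nabla)^{-1}G$ lie in $H^t$, and $g=\langle H,T(a)F\rangle$. By scaling, assume $\|F\|_{H^t},\|H\|_{H^t}\le1$.

**Head and tail.** For an integer $J$ chosen later, split $a=\bar a+b$, where $\bar a$ contains the modes in $Q_J$. Put
$$\kappa^2=\sum_{m\notin Q_J}\langle m\rangle^{2t}(|\alpha_m|+\beta_m)^2 .$$
Then $\kappa\to0$ as $J\to\infty$, and $\|b\|_{H^t}\le\kappa$. Every partial sum of $b$ is bounded by $C\kappa$. We take $J$ so large that $\kappa\le1$ and $\bar a\ge a_{\min}/2$.

Throughout this section and Appendix A, **constants are independent of $J$ unless they carry the subscript $J$**. None depends on $y$, on the degree $k$ or on the accuracy.

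Freeze the head variables $y_m$, $m\in Q_J$. Write $T^\lambda=T^\lambda(\bar a)$, $T=T^0$, $W=TF$ and $Z=TH$. For small $\kappa$, the resolvent identity $T(a)=T-TbT(a)$ gives
$$g=\langle H,TF\rangle+\sum_{k\ge1}(-1)^k\langle Z,\,b\,T\,b\cdots T\,b\,W\rangle,\tag{1}$$
with $k$ factors $b$ in the $k$-th term.

**Levels.** Fix an elementary smooth even cutoff $0\le\chi\le1$ with $\chi=1$ for $|\xi|\le\frac12$ and $\chi=0$ for $|\xi|\ge1$. Let $\phi_0=\chi$ and $\phi_j=\chi(2^{-j}\cdot)-\chi(2^{1-j}\cdot)$. Let $\Delta_j$ be the Fourier multiplier with symbol $\phi_j$.

Let $P_j$ be the projection onto the frequencies with $\phi_j\neq0$. These satisfy $|\xi|<2^j$ and $\langle\xi\rangle\asymp2^j$. If $A$ is self-adjoint on $L^2$ and bounded on $H^t$, then
$$\|P_jAP_{j'}\|_{L^2\to L^2}\le C\|A\|_{H^t\to H^t}\,2^{-t|j-j'|}.\tag{2}$$
This is immediate for $j\ge j'$, and follows for $j<j'$ by taking adjoints.

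We also split $T$ according to spatial range. Let $\bar t=\lceil t\rceil$, $E_{-1}=0$ and
$$E_s=\sum_{i=0}^{\bar t}(-1)^i\binom{\bar t}{i}T^{\,i4^s},\qquad s\ge0 .$$
For $0\le s\le\min(j,j')$, define
$$T_{j,s,j'}=\begin{cases}\Delta_j(E_s-E_{s-1})\Delta_{j'},&s<\min(j,j'),\\ \Delta_j(T-E_{s-1})\Delta_{j'},&s=\min(j,j').\end{cases}$$
Then $\sum_sT_{j,s,j'}=\Delta_jT\Delta_{j'}$.

**Lemma 4.**

(a) *$\|Tv\|_{H^\theta}\le C\|v\|_{H^\theta}$ for $0\le\theta\le t$.*

(b) *$\|T_{j,s,j'}\|_{L^2\to L^2}\le C2^{-t(j+j'-2s)}$.*

(c) *For every $N$, the kernel satisfies $|T_{j,s,j'}(x,x')|\le C_N2^{d(j+j')/2}(1+2^s|x-x'|)^{-N}$.*

The proof is in Appendix A. It is essential that these constants do not depend on $J$.

**Paths.** A *path of degree $k$* is a tuple of nonnegative integers
$$\mathbf j=(j_1,j_1',s_1,j_2,j_2',s_2,\dots,j_k,j_k'),\qquad s_i\le\min(j_i',j_{i+1}).$$
With $T_i=T_{j_i',s_i,j_{i+1}}$, set
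$$g_{\mathbf j}=\langle\Delta_{j_1}Z,\;b\,T_1\,b\cdots T_{k-1}\,b\,\Delta_{j_k'}W\rangle,$$
$$L_i=\max(j_i,j_i'),\qquad V=\sum_{i\le k}L_i-\sum_{i<k}s_i,\qquad \nu(\mathbf j)=2^{dV}.$$
Since $2L_i=j_i+j_i'+|j_i-j_i'|$,
$$2V=j_1+\sum_{i\le k}|j_i-j_i'|+\sum_{i<k}(j_i'+j_{i+1}-2s_i)+j_k' .\tag{3}$$
Thus $2V$ is the total variation of the sequence $(0,\mathbf j,0)$. In particular, $V\ge\max_iL_i$. A path is determined by its increments, so for every $\delta>0$,
$$\sum_{\deg\mathbf j=k}\nu(\mathbf j)^{-\delta}\le C_\delta^k .\tag{4}$$

**Orbit sums.** Let $\Gamma_L\subset\mathbb T$ be the uniform grid through $0$ with $2^{L+2}$ points per direction. Let $b_L$ be the part of $b$ with modes in $Q_{L+1}$. An *orbit sum* of degree $k$ and level $L=\max_iL_i$ is a function
$$O(y)=\sum_{x\in\Gamma_L}w(x)\prod_{i=1}^kb_{L_i}(x+h_i,y),$$
with shifts $h_i\in\Gamma_{L_i}$ and real weights $w(x)$. Its *length* is $|\Gamma_L|$.

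### 4.2. Proof of Theorem 1

Let $\sigma_*=2t/d$, and let $n=2^{dV_0}$ with a large integer $V_0$. We use four properties, which are proved in the following subsections.

**(P1)** $|g_{\mathbf j}|\le(C\kappa)^k\nu(\mathbf j)^{-\sigma_*}$ for every path of degree $k$.

**(P2)** For $R\ge1$ and $N>0$, the function $g_{\mathbf j}$ differs by at most $(C_N\kappa)^k\nu(\mathbf j)R^{-N}$ from a sum of orbit sums. These have total length at most $C^k\nu(\mathbf j)R^{d+1}$ and weights $|w|\le C^k$. Their shifts depend only on $\mathbf j$ and $R$.

**(P3)** Let $O$ be an orbit sum with $k\le\log n$, $L\le V_0$ and $|w|\le C^k$. Let $\ell=\prod_{m\in Q_J}\ell_m(y_m)$, where $|\ell_m|\le1$ on $[-1,1]$ and $\deg\ell_m\le C_J\log n$. Then $\ell O$ is uniformly within $e^{-\log^3n}$ of a network on the bisection tree of $Q_{L+1}$. Its size and assembly cost are at most $C_JC^k|\Gamma_L|\log^Cn$. Only the root component depends on $w$, and it does so linearly.

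**(P4)** With work $C_Jn\log^Cn$ one can compute $\langle H,TF\rangle$ with error $C_Jn^{-\sigma_*}$. After this, each weight in (P2) with $\nu(\mathbf j)\le n$ and $k\le\log n$ is computed with work $\log^Cn$ and error $e^{-\log^3n}$.

*Step 1: truncation.* By (P1) and (4), the path terms are absolutely summable. The partial sums of $\sum_j\Delta_j$ converge strongly to the identity, so the $k$-th pairing in (1) equals $\sum_{\deg\mathbf j=k}g_{\mathbf j}$.

Fix $\delta\in(0,1)$, and put $R=n^\delta$ and $N=(\sigma_*+2)/\delta$. Keep the paths with $\nu(\mathbf j)\le n$ and $k\le\delta_0\log n$, where $\delta_0\in(0,1)$ is chosen below. By (4), at most $C_\delta^kn^\delta$ paths of degree $k$ are kept. Replace each by its orbit sums. By (P1), (P2) and (4), the error is at most
$$\sum_{k>\delta_0\log n}(C_\delta\kappa)^k+\big(n^{\delta-\sigma_*}+n^{1+\delta}R^{-N}\big)\sum_{k\ge1}(C_\delta\kappa)^k .\tag{5}$$
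By (P2) and (P3), the networks for these orbit sums have total size at most
$$C_J\,C_\delta^{\delta_0\log n}\,n^{1+(d+2)\delta}\log^Cn .\tag{6}$$
Here $C_\delta$ depends on neither $J$ nor $\delta_0$. First choose $\delta_0$ with $C_\delta^{\delta_0\log n}\le n^\delta$. Then choose $J$ with $C_\delta\kappa\le\min(\frac12,e^{-\sigma_*/\delta_0})$. Now (5) is $O(n^{\delta-\sigma_*})$.

*Step 2: the head variables.* By (UEA) and the Lax–Milgram lemma, $g$ is holomorphic and uniformly bounded in each head variable on a fixed complex neighbourhood of $[-1,1]$, with the other variables in $[-1,1]$. Tensor interpolation at $M=\lceil C_J\log n\rceil$ Chebyshev points per head variable therefore has uniform error at most $n^{-\sigma_*}$.

The interpolant is a sum of $M^{|Q_J|}$ terms. Each is a product of univariate Lagrange polynomials, bounded by $2$, times $g$ with frozen head. Apply Step 1 to each term, and use (P3) with these polynomials divided by $2$. The terms $\langle H,TF\rangle$ give networks of rank one. Error and size grow by at most the factor $(2M)^{|Q_J|}$, a fixed power of $\log n$.

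*Step 3: assembly.* Work on the bisection tree of $Q_{V_0+1}$, and add the constant function to every node at total cost $O(n)$. Pass each summand from its own root to the global root by multiplying with these constants. This takes $O(\log n)$ entries per summand. Their sum $\tilde g$ satisfies
$$\sup_U|g-\tilde g|\le C_Jn^{2\delta-\sigma_*},\qquad\operatorname{size}(\tilde g)\le C_Jn^{1+(d+4)\delta}.$$
The errors in (P3) and (P4) are absorbed in this bound.

The work obeys the same bound as the size. Indeed, paths are enumerated through their increments, and the count (4) also holds for unconstrained integer increments. Shifts are enumerated as in Section 4.4, and (P3) and (P4) cover the remaining operations.

Let $\mathcal M_\varepsilon$ be the space obtained by letting all weights, and the coefficients of the rank-one terms, vary freely. It contains the constants because the Lagrange polynomials sum to one. Taking $\delta$ small enough in terms of $\sigma$ proves the theorem. $\square$

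### 4.3. Proof of property (P1)

Since $t>d/2$, the space $H^t$ is an algebra. Hence (2) gives
$$\|P_jbP_{j'}\|\le C\kappa2^{-t|j-j'|}.$$
Lemma 4(a) gives $\|\Delta_jZ\|_{L^2}+\|\Delta_jW\|_{L^2}\le C2^{-tj}$.

Since $\Delta_j=P_j\Delta_j$, the $i$-th factor $b$ in $g_{\mathbf j}$ may be replaced by $P_{j_i}bP_{j_i'}$. Multiply these bounds and those of Lemma 4(b). By (3), the product is $(C\kappa)^k2^{-2tV}$. $\square$

### 4.4. Proof of property (P2)

In terms of kernels,
$$g_{\mathbf j}=\int_{\mathbb T^k}\Phi(x_1,\dots,x_k)\prod_ib(x_i)\,dx,$$
$$\Phi=\Delta_{j_1}Z(x_1)^{\mathsf T}\,T_1(x_1,x_2)\cdots T_{k-1}(x_{k-1},x_k)\,\Delta_{j_k'}W(x_k).$$
In the variable $x_i$, the function $\Phi$ has frequencies $|\xi|<2^{L_i+1}$. We may therefore replace $b(x_i)$ by $b_{L_i}(x_i)$. The integrand then has frequencies $|\xi|<2^{L_i+2}$, so every translate of $\Gamma_{L_i}$ integrates it exactly.

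Choose an index $i_*$ with $L_{i_*}=L=\max_iL_i$. Integrate in $x_{i_*}$ on $\Gamma_L$. For each node $x$, integrate the other variables on $x+\Gamma_{L_i}$. This gives the exact identity
$$g_{\mathbf j}=\sum_h\sum_{x\in\Gamma_L}w_h(x)\prod_ib_{L_i}(x+h_i),\qquad w_h(x)=\frac{\Phi(x+h_1,\dots,x+h_k)}{\prod_i|\Gamma_{L_i}|},\tag{7}$$
where $h_i\in\Gamma_{L_i}$ and $h_{i_*}=0$. Each $h$ contributes one orbit sum.

Put
$$\varpi(h)=\prod_{i<k}(1+2^{s_i}|h_i-h_{i+1}|).$$
Lemma 4(c), the bound $\|\Delta_jv\|_\infty\le C2^{dj/2}\|v\|_{L^2}$ and $j_i+j_i'\le2L_i$ yield
$$|w_h(x)|\le C_N^k\,\varpi(h)^{-N-d-1}.\tag{8}$$
In particular, $|w_h|\le C^k$.

For $l\ge s$ and $z\in\mathbb T$,
$$\sum_{h\in\Gamma_l}(1+2^s|h-z|)^{-d-1}\le C2^{d(l-s)}.$$
Sum over the shifts from both ends of the chain towards $i_*$. Each $L_i$ with $i\ne i_*$ and each $s_i$ occurs once, so
$$|\Gamma_L|\sum_h\varpi(h)^{-d-1}\le C^k2^{d(\sum L_i-\sum s_i)}=C^k\nu(\mathbf j).\tag{9}$$

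Keep the shifts with $\varpi(h)\le R$. By (9), their orbit sums have total length at most $C^k\nu(\mathbf j)R^{d+1}$. By (8), (9) and $|b_{L_i}|\le C\kappa$, the remaining terms of (7) sum to at most $(C_N\kappa)^k\nu(\mathbf j)R^{-N}$.

The retained shifts are enumerated outwards from $i_*$, discarding a partial tuple as soon as its partial product exceeds $R$. Every partial tuple that survives extends to a retained one, after enlarging $R$ by a factor $3^k$, by choosing nearest grid points. The count (9) therefore also bounds the cost of enumeration. $\square$

### 4.5. Proof of property (P3)

We may assume $L+1>J$, since otherwise $O=0$. We have $\psi_m=2^{-d}\sum_\zeta e_{\zeta m}$, where $\zeta\in\{\pm1\}^d$ acts componentwise. Hence $\ell O$ is an average of $2^{dk}$ functions
$$\sum_{x\in\Gamma_L}w(x)\,\ell(y)\prod_{i=1}^k\sum_{m\in Q_{L+1}}b_{i,m}(y_m)e_{\zeta_im}(x),$$
where each $b_{i,m}$ is a complex affine function of modulus at most $1$. It suffices to treat one of them with complex entries. Splitting into real and imaginary parts multiplies the size by at most $8$.

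Set $\ell_m=1$ outside $Q_J$. For a node $B$ and a subset $I\subset\{1,\dots,k\}$, define
$$p_{B,I}(x,y)=\prod_{m\in B}\ell_m(y_m)\prod_{i\in I}\sum_{m\in B}b_{i,m}(y_m)e_{\zeta_im}(x).$$
These functions are bounded by $A=|Q_{L+1}|^k$. If $B$ has children $B'$ and $B''$, then
$$p_{B,I}=\sum_{I'\subset I}p_{B',I'}\,p_{B'',I\setminus I'}.\tag{10}$$

Let $l_B$ be the longest side of $B$, and fix $m_B\in B$. The frequencies of $p_{B,I}$ in $x$ lie within distance $kl_B$ of $\xi_{B,I}=\sum_{i\in I}\zeta_im_B$. For $B$ below the root, let $X_B$ be the uniform grid with $16kl_B$ points per direction. At the root, let $X_B=\Gamma_L$.

*Interpolation.* Let $\varrho=\lceil\log^4n\rceil$. For $B$ below the root, we recover $p_{B,I}(x)$ from $X_B$ by Lagrange interpolation of $e_{-\xi_{B,I}}p_{B,I}$. In each direction we use $\varrho$ consecutive points of the periodically extended grid on either side of $x$.

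In one variable, each Lagrange weight is at most $(\varrho!)^2/(\varrho!(\varrho-1)!)=\varrho$ in modulus. The grid spacing is $1/(8kl_B)$, so Bernstein's inequality bounds the error by $(\pi/8)^{2\varrho}A\le4^{-\varrho}A$. In $d$ variables the rule has $(2\varrho)^d$ nodes, Lebesgue constant at most $\Lambda=(2\varrho^2)^d$, and error at most $d\Lambda4^{-\varrho}A$.

*The network.* Node $B$ carries one function for each pair $(I,x)$ with $x\in X_B$, approximating $p_{B,I}(x,\cdot)$. At the leaves these are exact univariate polynomials. At an interior node, use (10) and replace both factors by their interpolants from the children's grids. At the root, take $I=\{1,\dots,k\}$ and sum against $w$.

An interior component has at most $3^k(2\varrho)^{2d}|X_B|$ nonzero entries. A leaf has at most $C_J2^k(16k)^d\log n$. Below the root, $|X_B|\le(32k)^d|B|$. There are $O(\log n)$ generations, and in each the numbers $|B|$ sum to $|Q_{L+1}|\le|\Gamma_L|$. This gives the size bound. Each entry costs a power of $\log n$ to compute.

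*The error.* Suppose the functions at the children have error at most $\mathsf e$. The interpolated values then have error at most $\mathsf e'=\Lambda(\mathsf e+d4^{-\varrho}A)$. As long as $\mathsf e'\le A$, the error at the parent is at most $3\cdot2^kA\mathsf e'$.

We have $2^kA\Lambda=\exp(O(\log^2n))$, and the depth is $O(\log n)$. By induction, all errors are at most $4^{-\varrho}\exp(O(\log^3n))$, also after summation against $w$. For large $n$ this is below $e^{-\log^3n}$. $\square$

### 4.6. Proof of property (P4)

For a constant unit vector $\mathbf v$, write
$$T^\lambda(e_\xi\mathbf v)=\nabla u_\xi=\sum_qe_{\xi+q}\,\tau^\lambda_q(\xi)\mathbf v .$$
We use the energy norm $(\|\nabla u\|^2+\lambda\|u\|^2)^{1/2}$.

Since $\bar a$ is a trigonometric polynomial, $\operatorname{Re}\bar a(\cdot+z)\ge a_{\min}/4$ for $|\operatorname{Im}z|\le c_J$. On this strip, the solution with coefficient $\bar a(\cdot+z)$ and the same right-hand side is holomorphic in $z$ and bounded in energy, uniformly in $\xi$ and $\lambda$. For real $z$ it equals $e_{-\xi}(z)u_\xi(\cdot+z)$. Shifting the contour shows that mode $\xi+q$ of $u_\xi$ has energy norm at most $Ce^{-c_J|q|}$.

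Let $\varrho=\lceil\log^4n\rceil$. Solve the Galerkin system on the nonzero frequencies $\xi+q$ with $|q|\le\varrho$. By Céa's lemma, this gives the matrices $\tau_q^\lambda(\xi)$ with error $C_Je^{-c_J\varrho}$, at cost $O(\varrho^{3d})$. Do this for the $O(n)$ frequencies $|\xi|\le2^{V_0+1}$ and the $O(\log n)$ required values of $\lambda$.

The kernel of $\Delta_jT^\lambda\Delta_{j'}$ is
$$\sum_qe_q(x)\sum_\xi\phi_j(\xi+q)\,\tau^\lambda_q(\xi)\,\phi_{j'}(\xi)\,e_\xi(x-x').$$
For $j,j'\le V_0$ and $|q|\le\varrho$, tabulate the inner sums on $\Gamma_{V_0}$ by the fast Fourier transform. Tabulate $\Delta_jW$ and $\Delta_jZ$ in the same way from $\hat F$ and $\hat H$. This costs $n\log^Cn$.

All points in (7) lie in $\Gamma_{V_0}$. Each weight is formed from $k+1$ factors of size $O(n)$. Each factor is now available at polylogarithmic cost with error $C_Jn^Ce^{-c_J\varrho}$. Since $k\le\log n$, the weight has the stated accuracy for large $n$.

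Finally,
$$\langle H,TF\rangle=\sum_{\xi,q}\hat H(-\xi-q)\cdot\tau^0_q(\xi)\hat F(\xi).$$
Keep $|q|\le\varrho$ and $|\xi|\le2^{V_0+1}$. The terms with $|q|>\varrho$ contribute $C_Je^{-c_J\varrho}$. In the other omitted terms both frequencies exceed $2^{V_0}$, so they contribute at most $C_J2^{-2tV_0}=C_Jn^{-\sigma_*}$. $\square$

## 5. Lower bounds

We now prove Theorem 2. In this section $T=T(a(y))$, $W=TF=\nabla u(y)$ and $\partial_m=\partial/\partial y_m$. As $y$ varies, $a(y)$ ranges over a compact subset of $C(\mathbb T)$. The field $W$ ranges over a compact subset of $L^2$ that does not contain $0$.

### 5.1. Resonant derivatives

**Lemma 5.** *For every $k\ge2$ there are $\delta\in(0,1/(2k)]$ and $c,K_0>0$ with the following property. For integers $K\ge K_0$, let*
$$A_i=\{m\in\mathbb N^d:|m-2^iK(1,\dots,1)|\le\delta K\},\qquad 1\le i<k .$$
*If $m_i\in A_i$ for $i<k$ and $m_k=m_1+\dots+m_{k-1}$, then*
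$$(-1)^k\partial_{m_1}\cdots\partial_{m_k}g(y)\ge cK^{-kd\eta}\qquad\text{for all }y\in U.$$

*Proof.* Let $\Pi_\xi=\xi\xi^{\mathsf T}/(\xi\cdot\xi)$. We first show that
$$\|T(e_\xi v)-e_\xi a^{-1}\Pi_\xi v\|_{L^2}\to0\qquad\text{as }|\xi|\to\infty,\tag{11}$$
uniformly in $y$ and for $v$ in compact subsets of $L^2$.

For smooth $a$ and $v$, put $z=e_\xi(\xi\cdot v)/(i\pi a\,\xi\cdot\xi)$. Then $\nabla z=e_\xi a^{-1}\Pi_\xi v+O(|\xi|^{-1})$. Moreover, $\nabla^*(e_\xi v-a\nabla z)$ is $e_\xi$ times a function bounded in $C^1$, so it tends to zero in $H^{-1}$. This proves (11) for smooth data. Its left side is locally Lipschitz in $(a,v)\in C(\mathbb T)\times L^2$, uniformly in $\xi$. Density and compactness give the general case.

The Neumann series at $y$ shows that the signed derivative equals $\prod_i\beta_{m_i}$ times the sum of
$$\langle W,\psi_{m_k}T\cdots T\psi_{m_1}W\rangle$$
over all $k!$ orderings of the factors. Expand the cosines into exponentials $e_{\zeta_im_i}$. Let $\xi_l$ be the sum of the first $l$ signed frequencies in a given ordering.

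Each coordinate of $\xi_l$ lies within $2k\delta K\le K$ of
$$K\sum_{i<k}(\theta_i+\theta_k)2^i,$$
where $\theta_i\in\{0,\pm1\}$ and exactly $l$ of the $\theta_i$ are nonzero. This sum vanishes only if $\theta_i=-\theta_k$ for all $i<k$. Otherwise its modulus is at least $2K$. Hence $|\xi_l|\ge K$ for $1\le l<k$. Also $|\xi_k|\ge K$, unless $\zeta_1=\dots=\zeta_{k-1}=-\zeta_k=:\zeta$, in which case $\xi_k=0$.

By repeated use of (11), each term equals
$$2^{-dk}\int e_{\xi_k}\,a^{1-k}\,W^{\mathsf T}\Pi_{\xi_{k-1}}\cdots\Pi_{\xi_1}W+o(1)\qquad\text{as }K\to\infty .$$
The terms with $\xi_k\neq0$ tend to zero by the Riemann–Lebesgue lemma, which is uniform on compact subsets of $L^1$.

In the other terms, every $\Pi_{\xi_l}$ equals the projection $\zeta\zeta^{\mathsf T}/d$ up to $O_k(\delta)$. Since $\sum_\zeta\zeta\zeta^{\mathsf T}=2^dI$, the total is
$$\frac{k!\,2^{d-dk}}{d}\,\big(1+O_k(\delta)\big)\int a^{1-k}\,W\cdot W+o(1).$$
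This is bounded below for small $\delta$ and large $K$. $\square$

For a set $S$ of $k$ distinct variables, let $\hat g_S$ be the coefficient of the normalised Legendre polynomial $\prod_{m\in S}\sqrt3\,y_m$. Integration by parts gives
$$\hat g_S=3^{k/2}\int\Big(\prod_{m\in S}\partial_m\Big)g\;\prod_{m\in S}\frac{1-y_m^2}{2}\,d\mu .\tag{12}$$
For $k\ge3$, the sets $A_1,\dots,A_{k-1}$ and $A_1+\dots+A_{k-1}$ are disjoint. Lemma 5 therefore provides at least $cK^{d(k-1)}$ distinct sets $S$ with
$$(-1)^k\hat g_S\ge cK^{-kd\eta}.\tag{13}$$

### 5.2. Proof of parts 1 and 2

For part 1, take $k=2$, so that $\partial_m^2g\ge cK^{-2d\eta}$ on $U$ for $m\in A_1$. Choose $K\asymp n^{1/d}$ with $|A_1|\ge2n$. Let $S_0$ be the variables used by $v$, or those read by the algorithm on input $y=0$.

Starting from $y=0$, set the variables in $A_1\setminus S_0$ to $\pm1$ one at a time. Each time choose the sign that gives the larger value of $g$. Each step increases $g$ by at least $\frac c2K^{-2d\eta}$. We obtain two points that agree on $S_0$ and whose values differ by at least a constant times $n^{1-2\eta}$. This proves part 1.

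For part 2, fix $k\ge3$. Choose $K\asymp n^{1/(d(k-1))}$ such that (13) holds for at least $2n$ sets. An $n$-term expansion omits at least $n$ of them. Its error is therefore at least $c_kn^{1/2-\eta k/(k-1)}$. Taking $k$ large proves part 2. $\square$

### 5.3. Proof of part 3

Take $k=3$ and $A=A_1\cup A_2\cup(A_1+A_2)$. Call the triples $\{m_1,m_2,m_1+m_2\}$ with $m_i\in A_i$ *resonant*. Attach any missing variables of $A$ above the root of $v$, with constant leaves. This preserves trains and adds $O(K^d)$ to both sizes.

Call a node $B$ *balanced* if it contains between one and two thirds of $A_1$. Let $\rho$ be the rank of $v$ with respect to the partition of the variables into $B$ and its complement.

*Claim.* There is $c_0>0$ such that $\|g-v\|_{L^2}\le c_0K^{d-3d\eta}$ implies $\rho\ge c_0K^d$ at every balanced node.

For each $m_2\in A_2$, at least a third of $A_1$ lies on the other side of the partition. Hence one side $B^\circ$ contains exactly one element of at least $cK^{2d}$ resonant triples.

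Define a matrix $\mathbf M$ with rows $m\in A\cap B^\circ$, columns $\{m',m''\}\subset A\setminus B^\circ$ and entries $-\hat g_{\{m,m',m''\}}$. Let $\tilde{\mathbf M}$ be the same matrix for $v$. It has rank at most $\rho$, and $\|\mathbf M-\tilde{\mathbf M}\|_F\le\|g-v\|_{L^2}$.

Let $\mathbf E$ be the indicator matrix of the resonant triples. It has at most one nonzero entry per column and $O(K^d)$ per row. Together with (13), this gives
$$\|\mathbf E\|_{\rm op}\le CK^{d/2},\qquad\|\mathbf E\|_F\le CK^d,\qquad\langle\mathbf M,\mathbf E\rangle\ge cK^{2d-3d\eta}.$$

To bound $\mathbf M$, we use the classical $L^p$ estimate for divergence-form equations [20, Chapter 7]. It states that $T(a)$ is bounded on $L^4$, with a norm controlled by the ellipticity bounds and the modulus of continuity of $a$. Since $F\in L^\infty$ and $\partial_mT=-\beta_mT\psi_mT$, it follows that
$$\|\partial_{m'}\partial_{m''}(W\cdot W)\|_{L^2}\le CK^{-2d\eta}.$$
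Also $\partial_mg=-\beta_m\int\psi_m\,W\cdot W$. Bessel's inequality therefore gives
$$\sum_{m\in A}|\partial_m\partial_{m'}\partial_{m''}g|^2\le CK^{-6d\eta}.$$
By (12) and summation over the $O(K^{2d})$ columns, $\|\mathbf M\|_F\le CK^{d-3d\eta}$. The same bound holds for $\tilde{\mathbf M}$ when $c_0\le1$. Consequently,
$$\begin{aligned}cK^{2d-3d\eta}&\le\|\mathbf M-\tilde{\mathbf M}\|_F\|\mathbf E\|_F+\sqrt\rho\,\|\tilde{\mathbf M}\|_F\|\mathbf E\|_{\rm op}\\&\le Cc_0K^{2d-3d\eta}+C\sqrt\rho\,K^{3d/2-3d\eta}.\end{aligned}$$
For small $c_0$ this proves the claim.

Suppose the error is at most $c_0K^{d-3d\eta}$. A train adds one variable at a time, so it has at least $cK^d$ balanced nodes. The component at each has at least $\rho$ nonzero entries. The size is thus at least $cK^{2d}$.

An arbitrary tree has a balanced node, found by descending to the child with the larger share of $A_1$. There $r_B\ge\rho$ and $r_{B'}r_{B''}\ge\rho$, so the dense size is again at least $cK^{2d}$.

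For $K$ a sufficiently large multiple of $n^{1/(2d)}$, both conclusions contradict the size bound $n+O(K^d)$. The error therefore exceeds $c_0K^{d-3d\eta}\asymp n^{-(3\eta-1)/2}$. $\square$

## References

1. M. Eigel, P. Trunschke, D. Wrischnig, *Multilevel sparse tensor approximation for high-dimensional parametric PDEs*, arXiv:2603.15284.
2. P. Trunschke, A. Nouy, M. Eigel, *Weighted sparsity and sparse tensor networks for least squares approximation*, arXiv:2310.08942.
3. A. Cohen, R. DeVore, C. Schwab, *Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDE's*, Anal. Appl. 9 (2011).
4. H. Rauhut, C. Schwab, *Compressive sensing Petrov–Galerkin approximation of high-dimensional parametric operator equations*, Math. Comp. 86 (2017).
5. J.-L. Bouchot, H. Rauhut, C. Schwab, *Multi-level compressed sensing Petrov–Galerkin discretization of high-dimensional parametric PDEs*, preprint (2017).
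6. A.-L. Haji-Ali, F. Nobile, R. Tempone, S. Wolfers, *Multilevel weighted least squares polynomial approximation*, arXiv:1707.00026.
7. M. Bachmayr, A. Cohen, G. Migliorati, *Sparse polynomial approximation of parametric elliptic PDEs. Part I: affine coefficients*, arXiv:1509.07045.
8. D. Kressner, C. Tobler, *Low-rank tensor Krylov subspace methods for parametrized linear systems*, SIAM J. Matrix Anal. Appl. 32 (2011).
9. J. Ballani, D. Kressner, M. Peters, *Multilevel tensor approximation of PDEs with random data*, arXiv:1606.05505.
10. M. Bachmayr, A. Cohen, W. Dahmen, *Parametric PDEs: sparse or low-rank approximations?*, arXiv:1607.04444.
11. M. Bachmayr, H. Yang, *Sparse and low-rank approximations of parametric elliptic PDEs: the best of both worlds*, arXiv:2506.19584.
12. M. Ali, A. Nouy, *Approximation theory of tree tensor networks: tensorized multivariate functions*, arXiv:2101.11932.
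13. J.-M. Bony, *Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires*, Ann. Sci. École Norm. Sup. 14 (1981).
14. T. Kato, G. Ponce, *Commutator estimates and the Euler and Navier–Stokes equations*, Comm. Pure Appl. Math. 41 (1988).
15. W. Pauli, F. Villars, *On the invariant regularization in relativistic quantum theory*, Rev. Mod. Phys. 21 (1949).
16. J.-M. Combes, L. Thomas, *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Comm. Math. Phys. 34 (1973).
17. E. Candès, L. Demanet, L. Ying, *A fast butterfly algorithm for the computation of Fourier integral operators*, Multiscale Model. Simul. 7 (2009).
18. W. Hackbusch, S. Kühn, *A new scheme for the tensor representation*, J. Fourier Anal. Appl. 15 (2009).
19. A. Cohen, G. Migliorati, *Optimal weighted least-squares methods*, SMAI J. Comput. Math. 3 (2017).
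20. M. Giaquinta, L. Martinazzi, *An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs*, 2nd ed., Edizioni della Normale, 2012.

## Appendix A. Proof of Lemma 4

The constants below depend on $\bar a$ only through $a_{\min}$ and $\|\bar a\|_{H^t}$, which is bounded independently of $J$.

**(a)** Let $\Lambda$ be the multiplier with symbol $\langle\xi\rangle^t$. Fix $\gamma\in(0,1]$ with $t-\gamma>d/2$. Distinguishing whether or not $|\xi-\xi'|\le\langle\xi'\rangle/2$ gives
$$|\langle\xi\rangle^t-\langle\xi'\rangle^t|\le C\big(\langle\xi-\xi'\rangle^t+\langle\xi-\xi'\rangle^\gamma\langle\xi'\rangle^{t-\gamma}\big).$$
By Young's inequality and $\|\hat w\|_{\ell^1}\le C\|w\|_{H^{t-\gamma}}$,
$$\|[\Lambda,\bar a]w\|_{L^2}\le C\|\bar a\|_{H^t}\|w\|_{H^{t-\gamma}}.$$

For smooth $v$, the field $w=Tv$ is smooth because $\bar a$ is. Applying $\Lambda$ to $\nabla^*(\bar aw-v)=0$ gives $\Lambda w=T(\Lambda v-[\Lambda,\bar a]w)$. Hence
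$$\|w\|_{H^t}\le C\big(\|v\|_{H^t}+\|w\|_{H^{t-\gamma}}\big).$$
Interpolate the last norm between $L^2$ and $H^t$, absorb, and use $\|w\|_{L^2}\le C\|v\|_{L^2}$. This proves the case $\theta=t$. The other cases follow by interpolation with $\theta=0$.

**(b)** Let $\mathcal L=\nabla^*\bar a\nabla$, acting on functions with mean zero. We claim that
$$\|w\|_{H^\theta}\le C\|\mathcal L^{\theta/2}w\|_{L^2},\qquad-1\le\theta\le t+1 .\tag{14}$$
For $\theta=1$ the two norms are equivalent by ellipticity. Duality and interpolation extend this to $|\theta|\le1$. For $1<\theta\le t+1$, the identity $\nabla w=T\nabla(\nabla^*\nabla)^{-1}\mathcal Lw$ and part (a) give $\|w\|_{H^\theta}\le C\|\mathcal Lw\|_{H^{\theta-2}}$. Induction in steps of two proves (14).

By partial fractions, $E_s=\nabla\vartheta_s(\mathcal L)\nabla^*$, where
$$\vartheta_s(z)=\frac1z\prod_{i=1}^{\bar t}\frac{i4^s}{z+i4^s}\le C\,4^{st}z^{-t-1}.$$
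With $\vartheta_{-1}=0$, the functions $\vartheta_s$ increase with $s$. Therefore $E_s-E_{s-1}=B_sB_s^*$ with $B_s=\nabla(\vartheta_s-\vartheta_{s-1})^{1/2}(\mathcal L)$.

By (14) with $\theta=t+1$ and the spectral theorem, $\|B_s\|_{L^2\to H^t}\le C2^{ts}$. Thus $\|P_jB_s\|\le C2^{-t(j-s)}$, and
$$\|P_j(E_s-E_{s-1})P_{j'}\|\le C2^{-t(j+j'-2s)}.$$
This proves (b) for $s<\min(j,j')$.

For $s=\min(j,j')$, write $T-E_{s-1}=T-\sum_{s'<s}(E_{s'}-E_{s'-1})$. Bound $T$ by (2) and part (a), using $|j-j'|=j+j'-2s$. The remaining terms form a geometric series.

**(c)** Let $v$ be real and supported in a closed set $X$. Let $\lambda>0$ and $T^\lambda v=\nabla w$. Put $\varphi=c\sqrt\lambda\operatorname{dist}(\cdot,X)$ and test the equation with $e^{2\varphi}w$. This gives
$$\int e^{2\varphi}\big(\bar a\,\nabla w\cdot\nabla w+\lambda w^2\big)=\int v\cdot(\nabla w+2w\nabla\varphi)-2\int e^{2\varphi}\bar a\,w\,\nabla w\cdot\nabla\varphi .$$
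For small $c$, the last term is absorbed on the left. We obtain
$$\|e^{\varphi}T^\lambda v\|_{L^2}\le C\|v\|_{L^2}.\tag{15}$$

Write $T_{j,s,j'}=\Delta_jS\Delta_{j'}$. The operator $S$ is uniformly bounded on $L^2$. For $s\ge1$ the terms $T^0$ cancel, so $S$ is a bounded linear combination of operators $T^\lambda$ with $\lambda\ge4^{s-1}$.

Let $k_j$ be the convolution kernel of $\Delta_j$. The entries of $T_{j,s,j'}(x,x')$ are pairings of $k_j(x-\cdot)$ with $S\,k_{j'}(\cdot-x')$. Since $\|k_j\|_{L^2}\le C2^{dj/2}$ and $|x-x'|\le1$, the case $s=0$ follows.

For $s\ge1$, put $r=|x-x'|/3$. Split each of the two kernels into its part within distance $r$ of its centre and a remainder. By Poisson summation, the remainder of $k_j$ has $L^2$ norm at most $C_N2^{dj/2}(1+2^jr)^{-N}$. The two inner parts have supports at distance at least $r$, so by (15) their pairing is at most $C2^{d(j+j')/2}e^{-c2^sr}$. Since $j,j'\ge s$, all terms satisfy the claimed bound. $\square$
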